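\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{numbers,sort&compress}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{On a progressive and iterative approximation method with memory and banded weights for least square fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The progressive and iterative approximation method with memory (MLSPIA) of Huang and Wang converges at the rate $\rho=(\sigma_1-\sigma_r)/(\sigma_1+\sigma_r)$, where $\sigma_1$ and $\sigma_r$ are the extreme nonzero singular values of the collocation matrix. The Chebyshev and conjugate gradient methods have the same worst-case rate. We prove that, for every normalized totally positive basis and every integer $L\ge0$, the rate becomes $\rho^{L+1}$ when the scalar step weight is replaced by a suitable precomputed matrix with $2L+1$ diagonals. The degree and the supports of the basis functions play no role. Collocation matrices of deficient rank are included; there the banded weights act on groups of consecutive control points. We also show that $\rho^{L+1}$ is the best rate that weights of this bandwidth can guarantee in terms of $\rho$, even with unlimited memory, and we extend the method to tensor product surfaces. The proof rests on a sharp bound for banded approximation of the inverse of a symmetric positive definite totally positive matrix.
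\end{abstract}

\end{frontmatter}

\section{Introduction}

Fitting a curve or surface to ordered data in the least square sense is a basic task of geometric design. We consider its linear form, in which the parameters of the data points and the basis are fixed.

The LSPIA method of Deng and Lin \cite{DengLin} moves the control points repeatedly along weighted sums of the fitting errors. Huang and Wang \cite{HuangWang} added one step of memory. They proved that the resulting MLSPIA method converges for every normalized totally positive basis, whatever the rank $r$ of the collocation matrix, and that suitable weights give the rate
\begin{equation}\label{rho}
\rho=\frac{\sigma_1-\sigma_r}{\sigma_1+\sigma_r},
\end{equation}
where $\sigma_1\ge\dots\ge\sigma_r>0$ are the nonzero singular values of that matrix. The later Chebyshev method \cite{WuLiu} has the same rate, which is also the worst-case rate of conjugate gradients.

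These analyses do not use total positivity. In this paper we use it to pass the bound \eqref{rho}. Each control point is moved along a fixed combination of its own weighted sum and those of its $L$ neighbors on either side. We call this the MLSPIA method with banded weights (BMLSPIA). Our results are as follows.
\begin{itemize}
\item For every normalized totally positive basis and every $L\ge0$, there are weights for which the rate is $\rho^{L+1}$ (Theorem \ref{main}). If the rank is deficient, the control points are first collected into $r$ groups of consecutive points, and neighbors are counted by groups. A step needs one evaluation of the fitting errors, as before, and at most $(2L+3)n$ further multiplications per coordinate for $n$ control points.
\item No iteration with weights of the same bandwidth can guarantee a better rate in terms of $\rho$, even if it changes the weights adaptively and remembers all previous steps (Theorem \ref{lower}).
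\item The rate of \cite{HuangWang} for tensor product surfaces improves correspondingly (Theorem \ref{surf}).
\end{itemize}
The weights depend only on the collocation matrix and $L$, and are computed once. The cost of computing them is not included in the count above.

Section 2 reviews related work. Section 3 defines the method and proves its convergence, and Section 4 compares it with other methods. Surfaces are treated in Section 5. Section 6 gives explicit weights for $L=1$ and the resulting rates for four examples.

\section{Related work}

A matrix is totally positive (TP) if its minors are all nonnegative, and strictly totally positive (STP) if they are all positive. A basis $B_1(t),\dots,B_n(t)$ on $[0,1]$ is normalized totally positive (NTP) if it sums to one and its collocation matrices at increasing sequences are TP. B-spline and Bernstein bases are examples.

Let $Q_1,\dots,Q_m$, with $m>n$, be data points with parameters $t_1<\dots<t_m$. Write $Q=[Q_1,\dots,Q_m]^T$, and let $B$ be the $m\times n$ matrix with $(j,i)$ entry $B_i(t_j)$. The methods considered here generate curves
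\begin{equation}\label{curve}
C^k(t)=\sum_{i=1}^nB_i(t)P_i^k,\qquad P^{k+1}=P^k+\Delta^k,\qquad k\ge0,
\end{equation}
where $P^k=[P_1^k,\dots,P_n^k]^T$. With $\delta^k=\upsilon B^T(Q-BP^k)$, the LSPIA method takes $\Delta^k=\delta^k$. Its convergence for deficient rank was proved in \cite{LinCaoZhang}. The MLSPIA method takes
\begin{equation}\label{mlspia}
\Delta^0=\upsilon B^T\Lambda^0,\qquad
\Delta^k=(1-\omega)\Delta^{k-1}+\gamma\delta^k+(\omega-\gamma)\delta^{k-1},\quad k\ge1,
\end{equation}
with arbitrary $\Lambda^0$. Its rate is $\rho$ for $\omega=\gamma=1-\rho^2$ and $\upsilon=1/(\sigma_1\sigma_r)$ \cite[Theorems 2 and 6]{HuangWang}. With these weights, \eqref{mlspia} is the second order Richardson, or heavy ball, iteration \cite{GolubVarga,Polyak}.

Later variants use Chebyshev step sizes \cite{WuLiu}, Polyak and Nesterov momentum \cite{LiuWuLiHu}, or adaptive diagonal weights \cite{Adagrad}. For constant scalar weights, a longer memory does not improve the guaranteed rate \cite{Sarlette}. Schulz and hyperpower variants \cite{Ebrahimi,Hyper} converge faster, but they update an approximate inverse by matrix--matrix products. Their steps have a different order of cost, and we do not compare with them.

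Closest to our work is the approximation of an inverse by a polynomial in the matrix. It underlies polynomial preconditioning \cite{JMP} and the decay bounds of Demko, Moss and Smith \cite{DMS}. A polynomial of degree $L$ in $B^TB$, used as a weight, gives the rate $\rho^{L+1}$. For B-splines of degree $d$ this weight has $2dL+1$ diagonals, and for the Bernstein basis it is in general a full matrix once $L\ge1$. We show that $2L+1$ diagonals always suffice. Off-diagonal decay for invertible infinite TP matrices was proved by de Boor, Jia and Pinkus \cite{BJP}. To our knowledge, the bound in Theorem \ref{band} below is new.

We use the Perron--Frobenius theorem, the Cauchy--Binet formula and three classical facts, which can be found in \cite{FallatJohnson,Pinkus}.
\begin{itemize}
\item[(F1)] A symmetric positive definite TP matrix equals $R^TDR$, where $D$ is positive diagonal and $R$ is a product of \emph{elementary matrices} $I+te_ie_{i+1}^T$ with $t>0$. This is the symmetric case of the bidiagonal factorization of nonsingular TP matrices.
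\item[(F2)] Every TP matrix, square or not, is a limit of STP matrices (Whitney).
\item[(F3)] A square STP matrix has simple eigenvalues $\lambda_1>\lambda_2>\dots>0$. An eigenvector for $\lambda_j$ has exactly $j-1$ sign changes, zeros being discarded (Gantmacher and Krein).
\end{itemize}

\section{The BMLSPIA method and its convergence}

A matrix $N$ is \emph{$L$-banded} if $N_{ij}=0$ for $|i-j|>L$. An $n\times r$ matrix $K$ is a \emph{grouping matrix} if $\{1,\dots,n\}$ splits into successive intervals $I_1,\dots,I_r$ such that the $j$th column of $K$ is a nonnegative unit vector supported in $I_j$. For $r=n$, the only grouping matrix is the identity.

Given an $n\times n$ matrix $W$ and a number $\theta\in[0,1)$, the BMLSPIA method is \eqref{curve} with
\begin{equation}\label{iter}
\Delta^0=WB^T\Lambda^0,\qquad
\Delta^k=\theta^2\Delta^{k-1}+(1+\theta^2)WB^T(Q-BP^k),\quad k\ge1.
\end{equation}
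Up to a scaling of $\Lambda^0$, this is \eqref{mlspia} with $\omega=\gamma=1-\theta^2$ and with $\upsilon$ replaced by $(1+\theta^2)W/(1-\theta^2)$. The iteration acts on each coordinate separately, so we take the points to be scalars. The norm $\|\cdot\|$ is Euclidean.

\begin{thm}\label{main}
Let $B$ be the collocation matrix of an NTP basis, with $m>n$ and rank $r$, and let $\rho$ be given by \eqref{rho}. For every integer $L\ge0$ there are an $n\times r$ grouping matrix $K$ and a symmetric positive definite $L$-banded $r\times r$ matrix $N$ with the following property. Put
\[
W=KNK^T,\qquad \theta=\rho^{L+1}.
\]
For all $Q$, $P^0$ and $\Lambda^0$, the control points generated by \eqref{curve} and \eqref{iter} converge to the control points $P^\infty$ of a least square fitting curve, and
\[
\limsup_{k\to\infty}\|P^k-P^\infty\|^{1/k}\le\rho^{L+1}.
\]
If $\Lambda^0=Q-BP^0$, then
\begin{equation}\label{bound}
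\|B(P^k-P^\infty)\|\le(k+1)\,\rho^{(L+1)k}\,\|B(P^0-P^\infty)\|,\qquad k\ge1.
\end{equation}
If $B$ has full column rank, then $W=N$ is itself $L$-banded.
\end{thm}

The main step is a statement about matrices. Let $S=\diag((-1)^j)$. For a symmetric positive definite matrix $A$, put
\begin{equation}\label{kappa}
\kappa(A)=\max_{x\ne0}\frac{x^TAx}{x^TSASx}.
\end{equation}
This is the spectral radius of $SA^{-1}SA$. It is continuous in $A$, and
\[
1\le\kappa(A)\le\lambda_{\max}(A)/\lambda_{\min}(A).
\]
For TP matrices $SA^{-1}SA=|A^{-1}||A|$, whose Perron root and vector appear in Bauer's work on optimal scaling \cite{Bauer}. We write $A\preceq A'$ if $A'-A$ is positive semidefinite.

\begin{thm}\label{band}
Let $A$ be symmetric, positive definite and TP. Let $\kappa\ge\kappa(A)$, let $L\ge0$ be an integer, and put
\begin{equation}\label{eps}
\theta=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{L+1},\qquad
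\varepsilon=\frac{2\theta}{1+\theta^2}.
\end{equation}
Then there is a symmetric $L$-banded matrix $N$ such that
\begin{equation}\label{sandwich}
(1-\varepsilon)A^{-1}\preceq N\preceq(1+\varepsilon)A^{-1}.
\end{equation}
\end{thm}

For tridiagonal $A$, this follows from Chebyshev approximation. We reduce the general case to a block version of that one. After a small perturbation, we write $A$ as a Schur complement of a block tridiagonal matrix whose block-scaled condition number is at most $\kappa(A)$. The larger matrix is built by inserting the elementary factors of $A$ one at a time. Until the end of Lemma \ref{dilation}, the matrix $A$ has order $n\ge2$, and $\kappa>1$.

Consider finitely many real variables, each assigned to a \emph{site} in $\{1,\dots,n\}$. A positive semidefinite quadratic form $F$ in these variables is \emph{admissible} if
\begin{itemize}
\item[(i)] it contains no product of variables whose sites differ by more than one;
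\item[(ii)] $\widetilde F\le\kappa F$, where $\widetilde F$ is obtained from $F$ by changing the signs of all variables at odd sites.
\end{itemize}
Sums of admissible forms are admissible, and so is a positive semidefinite form involving only one site. Admissibility is preserved when a variable is replaced by a linear combination of variables at the same site.

\begin{lem}\label{cheb}
Suppose that $x^TAx=\min_h\mathcal E(x,h)$ for all $x\in\mathbb R^n$, where $\mathcal E$ is positive definite and admissible and $x_i$ is at site $i$. Then \eqref{sandwich} holds for some symmetric $L$-banded $N$, with $\varepsilon$ as in \eqref{eps}.
\end{lem}
\begin{pf}
Let $J$ and $\widetilde J$ be the matrices of $\mathcal E$ and $\widetilde{\mathcal E}$, partitioned by sites. By (i), $J$ is block tridiagonal and $D=(J+\widetilde J)/2$ is its block diagonal part. The sign change is an involution, so (ii) gives $\kappa^{-1}J\preceq\widetilde J\preceq\kappa J$. Hence the spectrum of $\hat J=D^{-1/2}JD^{-1/2}$ lies in $[1-1/c,1+1/c]$, where $c=(\kappa+1)/(\kappa-1)$.

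The Chebyshev polynomial $T_{L+1}$ satisfies $T_{L+1}(c)=(\theta+\theta^{-1})/2=1/\varepsilon$. Thus
\[
1-\lambda\varphi(\lambda)=\varepsilon\,T_{L+1}\bigl(c(1-\lambda)\bigr)
\]
defines a polynomial $\varphi$ of degree $L$, and
\[
(1-\varepsilon)J^{-1}\preceq D^{-1/2}\varphi(\hat J)D^{-1/2}\preceq(1+\varepsilon)J^{-1}.
\]
The middle matrix has no nonzero entry between sites more than $L$ apart. Let $N$ be its principal submatrix on $x_1,\dots,x_n$. Since $A$ is the Schur complement of $J$ on these variables, the corresponding submatrix of $J^{-1}$ is $A^{-1}$. \qed
\end{pf}

We now prepare the construction of $\mathcal E$. For $u,v,p,q\in\mathbb R^n$, put
\begin{equation}\label{af}
a_j=v_jp_j-u_jq_j,\qquad f_i=\sum_{j\le i}(-1)^{i-j}a_j .
\end{equation}
We call $(u,v,p,q)$ a \emph{frame} of a symmetric matrix $A$ if all four vectors are entrywise positive and
\begin{equation}\label{frame}
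Au=p,\quad ASv=Sq,\quad v_jp_j\le\kappa u_jq_j\ \ (1\le j\le n),\quad f_i>0\ \ (1\le i<n).
\end{equation}
For a frame, $f_0=0$, and $f_n=0$ by the symmetry of $A$. Also $a_i=f_{i-1}+f_i>0$. Introduce the row vectors
\[
\xi_j=\bigl(u_j,\,(-1)^jv_j\bigr),\qquad \pi_j=\bigl(p_j,\,(-1)^jq_j\bigr).
\]
Given $x\in\mathbb R^n$, put $y=Ax$ and define $z_1,\dots,z_{n-1}\in\mathbb R^2$ by
\begin{equation}\label{z}
f_iz_i=(-1)^i\sum_{j\le i}
\begin{pmatrix}(Sv)_jy_j-x_j(Sq)_j\\ x_jp_j-u_jy_j\end{pmatrix}.
\end{equation}
The right side vanishes for $i=0$ and, by symmetry, for $i=n$. We set $z_0=z_n=0$. Adding \eqref{z} for $i-1$ and $i$ gives
\[
f_{i-1}z_{i-1}+f_iz_i=\bigl(v_iy_i-q_ix_i,\ (-1)^i(p_ix_i-u_iy_i)\bigr)^T,
\]
and therefore
\begin{equation}\label{mean}
x_i=\frac{\xi_i(f_{i-1}z_{i-1}+f_iz_i)}{a_i},\qquad
y_i=\frac{\pi_i(f_{i-1}z_{i-1}+f_iz_i)}{a_i},\qquad1\le i\le n.
\end{equation}
Along with these averages we use the differences
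\begin{equation}\label{diff}
\eta_i=\frac{\xi_i(z_i-z_{i-1})}{a_i},\qquad
\mu_i=-f_{i-1}f_i\,\frac{\pi_i(z_i-z_{i-1})}{a_i},\qquad1<i<n.
\end{equation}
For $1<i<n$, equations \eqref{mean} and \eqref{diff} are equivalent to
\begin{equation}\label{four}
\begin{aligned}
\xi_iz_{i-1}&=x_i-f_i\eta_i,&\qquad \xi_iz_i&=x_i+f_{i-1}\eta_i,\\
\pi_iz_{i-1}&=y_i+\mu_i/f_{i-1},& \pi_iz_i&=y_i-\mu_i/f_i.
\end{aligned}
\end{equation}
At the two ends, \eqref{mean} reads
\begin{equation}\label{ends}
\xi_1z_1=x_1,\quad\pi_1z_1=y_1,\quad\xi_nz_{n-1}=x_n,\quad\pi_nz_{n-1}=y_n.
\end{equation}

The vectors $z$, $\eta$ and $\mu$ are linear functions of $x$. We say that the frame has \emph{property} (P) if there is an admissible form $F(\eta,h)$, in variables $\eta_i$ at the sites $1<i<n$ and possibly further variables $h$, such that
\begin{itemize}
\item $F(0,h)>0$ for $h\ne0$, and
\item the symmetric matrix $H$ defined by $\eta^TH\eta=\min_hF(\eta,h)$ satisfies $\mu(x)=H\eta(x)$ for all $x$.
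\end{itemize}
The next lemma shows that an elementary factor preserves this property, with no loss in $\kappa$.

\begin{lem}\label{step}
Let $A=E^TA'E$, where $E=I+te_ie_{i+1}^T$ and $t>0$. Let $(u',v',p',q')$ be a frame of $A'$ with property {\rm(P)}. Let $u,v,p,q$ be positive vectors with $v_jp_j\le\kappa u_jq_j$ for all $j$ and
\begin{equation}\label{transport}
u'=Eu,\qquad Sv'=ESv,\qquad p=E^Tp',\qquad Sq=E^TSq'.
\end{equation}
Then $(u,v,p,q)$ is a frame of $A$ with property {\rm(P)}.
\end{lem}
\begin{pf}
Given $x$, put $x'=Ex$ and $y'=A'x'$, so that $y=E^Ty'$. Primed quantities refer to $A'$ and $x'$. The only entries that change are
\begin{equation}\label{entries}
\begin{aligned}
x_i'&=x_i+tx_{i+1},& u_i'&=u_i+tu_{i+1},& v_i'&=v_i-tv_{i+1},\\
y_{i+1}'&=y_{i+1}-ty_i,& p_{i+1}'&=p_{i+1}-tp_i,& q_{i+1}'&=q_{i+1}+tq_i.
\end{aligned}
\end{equation}
Hence the row vectors $\pi=\pi_i$ and $\xi=\xi_{i+1}$ and the positive numbers
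\[
\alpha=u_iv_{i+1}+u_{i+1}v_i,\qquad
\beta=p_iq_{i+1}+p_{i+1}q_i,\qquad
g=u_{i+1}q_i+v_{i+1}p_i
\]
equal their primed counterparts. Comparing components gives
\begin{equation}\label{basis}
g\,\xi_i=\alpha\pi-a_i\xi,\qquad g\,\pi_{i+1}=\beta\xi+a_{i+1}\pi,
\end{equation}
and the same identities hold with primes.

\emph{Change of $f$ and $z$.} If $b'=Eb$ and $c=E^Tc'$, then $\sum_{j\le l}(b_jc_j-b_j'c_j')$ is zero for $l\ne i$ and is $-tb_{i+1}c_i$ for $l=i$. Applying this to \eqref{af} and \eqref{z}, we find $f_l=f_l'$ and $z_l=z_l'$ for $l\ne i$, and
\begin{equation}\label{fz}
f_i=f_i'+tg,\qquad
f_iz_i-f_i'z_i'=t\begin{pmatrix}v_{i+1}y_i+q_ix_{i+1}\\(-1)^i(u_{i+1}y_i-p_ix_{i+1})\end{pmatrix}.
\end{equation}
In particular $f_i>0$. As $Au=p$ and $ASv=Sq$ by \eqref{transport}, we have a frame of $A$. The row vectors $\pi$ and $\xi$ map the last expression in \eqref{fz} to $tgy_i$ and $tgx_{i+1}$, respectively. So
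\begin{equation}\label{dz0}
f_i\pi(z_i-z_i')=tg(y_i-\pi z_i'),\qquad f_i\xi(z_i-z_i')=tg(x_{i+1}-\xi z_i').
\end{equation}

\emph{Change of $\eta$ and $\mu$.} For $j\notin\{i,i+1\}$ we have $\eta_j=\eta_j'$ and $\mu_j=\mu_j'$. By \eqref{four},
\begin{align*}
\mu_i&=f_{i-1}(\pi z_{i-1}-y_i)=\mu_i' &&\text{if }i>1,\\
f_i\eta_{i+1}&=\xi z_{i+1}-x_{i+1}=f_i'\eta_{i+1}' &&\text{if }i<n-1.
\end{align*}
Put $\tau=t/(f_if_i')$ and $\zeta=f_if_{i+1}\eta_{i+1}=f_i'f_{i+1}\eta'_{i+1}$. Set $\mu_i=0$ if $i=1$, and $\zeta=0$ if $i=n-1$. The primed forms of \eqref{four} and \eqref{ends} give $y_i-\pi z_i'=\mu_i/f_i'$ and $x_{i+1}-\xi z_i'=\zeta/f_i'$. Thus \eqref{fz} and \eqref{dz0} yield
\begin{equation}\label{dz}
\frac1{f_i'}-\frac1{f_i}=\tau g,\qquad \pi(z_i-z_i')=\tau g\mu_i,\qquad \xi(z_i-z_i')=\tau g\zeta.
\end{equation}
Inserting \eqref{basis} into \eqref{diff}, we obtain, for $i>1$ and for $i<n-1$ respectively,
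\[
g\eta_i=-\frac{\alpha\mu_i}{f_{i-1}f_i}-\xi(z_i-z_{i-1}),\qquad
\frac{g\mu_{i+1}}{f_if_{i+1}}=-\frac{\beta\zeta}{f_if_{i+1}}-\pi(z_{i+1}-z_i).
\]
Subtracting the primed equations and using \eqref{dz} gives
\begin{equation}\label{update}
\eta_i-\eta_i'+\tau\zeta=\frac{\tau\alpha}{f_{i-1}}\mu_i,\qquad
\mu_{i+1}=\frac{f_i}{f_i'}\mu_{i+1}'+f_if_{i+1}\Bigl(\tau\mu_i+\frac{\tau\beta}{f_{i+1}}\zeta\Bigr).
\end{equation}

\emph{The new form.} Let $F'$ and $H'$ be given by property (P) for $A'$. Regard $\eta$ as free variables, and $\eta_i'$ as one more variable at site $i$. Substitute
\[
\eta_{i+1}'=(f_i/f_i')\eta_{i+1},\qquad \zeta=f_if_{i+1}\eta_{i+1},\qquad \eta_j'=\eta_j\quad(j\ne i,i+1),
\]
and define
\[
F\bigl(\eta,(\eta_i',h)\bigr)=F'(\eta',h)+G,\qquad
G=\frac{f_{i-1}}{\tau\alpha}(\eta_i-\eta_i'+\tau\zeta)^2+\frac{\tau\beta}{f_{i+1}}\zeta^2.
\]
If $i=1$, omit the new variable and the first term of $G$. If $i=n-1$, set $\zeta=0$ and omit the second term. If $\eta=0$ and $F=0$, then $\eta'=0$ and hence $h=0$. This is the first requirement of (P).

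Minimizing $F$ over $h$ gives $\eta'^TH'\eta'+G$. We differentiate half of this expression at $\eta=\eta(x)$ and $\eta_i'=\eta_i'(x')$, where $H'\eta'=\mu'$. By \eqref{update}, the derivative in $\eta_i'$ is $\mu_i'-\mu_i=0$. So this value of $\eta_i'$ is the minimizer, and the derivatives in the variables $\eta_j$ form the vector $H\eta(x)$. By \eqref{update} again, the derivatives in $\eta_i$ and $\eta_{i+1}$ are $\mu_i$ and $\mu_{i+1}$. The others are $\mu_j'=\mu_j$. Thus $H\eta(x)=\mu(x)$.

\emph{Admissibility.} It remains to show that $G$ is admissible. If $i=1$ or $i=n-1$, it involves at most one site. Otherwise it is a positive multiple of
\[
(s_1+s_2)^2+\lambda s_2^2,\qquad \lambda=\frac{\alpha\beta}{f_{i-1}f_{i+1}},
\]
where $s_1=\eta_i-\eta_i'$ belongs to site $i$ and $s_2=\tau\zeta$ to site $i+1$. Let $d_j=(u_jv_jp_jq_j)^{1/2}$. The arithmetic--geometric mean inequality gives $\alpha\beta\ge4d_id_{i+1}$, and $v_jp_j\le\kappa u_jq_j$ gives $a_j\le(\kappa^{1/2}-\kappa^{-1/2})d_j$. Since $f_{i-1}\le a_i$ and $f_{i+1}\le a_{i+1}$, we get $\lambda\ge4\kappa/(\kappa-1)^2$, that is, $(\kappa-1)^2(1+\lambda)\ge(\kappa+1)^2$. Therefore
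\begin{multline*}
\kappa\bigl[(s_1+s_2)^2+\lambda s_2^2\bigr]-\bigl[(s_1-s_2)^2+\lambda s_2^2\bigr]\\
=(\kappa-1)s_1^2+2(\kappa+1)s_1s_2+(\kappa-1)(1+\lambda)s_2^2\ge0,
\end{multline*}
which is condition (ii). \qed
\end{pf}

\begin{lem}\label{dilation}
Let $A=R^TX^{-1}R$, where $R$ is a product of elementary matrices and $X$ is symmetric, positive definite and tridiagonal with all $X_{i,i+1}<0$. Then $\kappa(A)>1$, and $A$ satisfies the hypothesis of Lemma \ref{cheb} with $\kappa=\kappa(A)$.
\end{lem}
\begin{pf}
Write $R=E_1\cdots E_s$, $A_0=X^{-1}$ and $A_l=E_l^TA_{l-1}E_l$, so that $A_s=A$. As the inverse of an irreducible Stieltjes matrix, $A_0$ is entrywise positive, and then so is every $A_l$. Since $SXS$ is nonnegative and $SE_l^{-1}S=E_l$, every $SA_l^{-1}S$ is nonnegative. Being nonsingular, it maps positive vectors to positive vectors.

Since $A_{12}>0$, taking $x=e_1+e_2$ in \eqref{kappa} shows that $\kappa=\kappa(A)>1$. The matrix $SA^{-1}SA$ is positive. Let $u>0$ be its Perron vector, and put
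\begin{equation}\label{perron}
v=u,\qquad p=Au,\qquad q=p/\kappa.
\end{equation}
Then $ASv=Sq$ and $v_jp_j=\kappa u_jq_j$.

\emph{The vectors \eqref{perron} form a frame with property} (P). Transport them from $A_s$ down to $A_0$ by \eqref{transport}. The relations $A_lu=p$ and $A_lSv=Sq$ persist. Suppose that the four vectors are positive at level $l$. By \eqref{entries}, $u'\ge u$ and $q'\ge q$ entrywise. Hence $p'=A_{l-1}u'$ and $v'=SA_{l-1}^{-1}Sq'$ are positive too. Moreover $p'\le p$ and $v'\le v$. So positivity and the inequalities $v_jp_j\le\kappa u_jq_j$ hold at every level.

At level $0$ we have $x=Xy$, $u=Xp$ and $Sv=XSq$. For $1\le i<n$, the identity
\[
\sum_{j\le i}\bigl((Xb)_jc_j-b_j(Xc)_j\bigr)=X_{i,i+1}(b_{i+1}c_i-b_ic_{i+1})
\]
turns \eqref{af} and \eqref{z} into
\[
f_i=|X_{i,i+1}|(p_iq_{i+1}+p_{i+1}q_i),\qquad
f_iz_i=|X_{i,i+1}|\begin{pmatrix}q_{i+1}y_i+q_iy_{i+1}\\(-1)^i(p_{i+1}y_i-p_iy_{i+1})\end{pmatrix}.
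\]
Thus $f_i>0$ and $\pi_iz_i=y_i$, so that $\mu=0$ by \eqref{four}. We have a frame of $A_0$, and it has property (P) with $F=0$ and no variables $h$. Applying Lemma \ref{step} $s$ times proves the claim. From now on all quantities, including $F$ and $H$, refer to the frame \eqref{perron}.

\emph{The form $\mathcal E$.} Let $\hat z_1,\dots,\hat z_{n-1}\in\mathbb R^2$ be free variables. Define $\hat x$ and $\hat\eta$ from $\hat z$ by the first formulas of \eqref{mean} and \eqref{diff}. As in \eqref{four} and \eqref{ends},
\begin{equation}\label{coord}
\xi_i\hat z_i=\hat x_i+f_{i-1}\hat\eta_i,\qquad
\xi_{i+1}\hat z_i=\hat x_{i+1}-f_{i+1}\hat\eta_{i+1},
\end{equation}
where the terms with $f_0$ or $f_n$ are absent. By \eqref{perron},
\[
\xi_j=u_j\bigl(1,(-1)^j\bigr),\qquad \pi_j=q_j\bigl(\kappa,(-1)^j\bigr),\qquad a_j=(\kappa-1)u_jq_j.
\]
So \eqref{coord} determines $\hat z$, and the $2n-2$ numbers $\hat x_j,\hat\eta_j$ are linear coordinates for $\hat z$. Assign $\hat x_j$ and $\hat\eta_j$ to site $j$. The bilinear form
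\begin{equation}\label{inner}
\langle z,\hat z\rangle=\sum_{i=1}^{n-1}f_i\sum_{j=i}^{i+1}\frac{(\pi_jz_i)(\xi_j\hat z_i)}{a_j}
=\frac2{\kappa-1}\sum_{i=1}^{n-1}f_i\,z_i^T\begin{pmatrix}\kappa&0\\0&1\end{pmatrix}\hat z_i
\end{equation}
is symmetric and positive definite. By \eqref{coord}, $\hat z_i$ depends only on the sites $i$ and $i+1$, and the sign change at odd sites interchanges its two components. Hence $\langle\hat z,\hat z\rangle$ is admissible. It follows that
\begin{equation}\label{E}
\mathcal E\bigl(\hat x,(\hat\eta,h)\bigr)=\langle\hat z,\hat z\rangle+F(\hat\eta,h)
\end{equation}
is admissible and positive definite.

Now let $z=z(x)$. By \eqref{four} and \eqref{coord}, the terms of \eqref{inner} with a given $j$, $1<j<n$, add up to
\[
\frac{(f_{j-1}y_j+\mu_j)(\hat x_j-f_j\hat\eta_j)+(f_jy_j-\mu_j)(\hat x_j+f_{j-1}\hat\eta_j)}{a_j}
=y_j\hat x_j-\mu_j\hat\eta_j.
\]
For $j=1$ and $j=n$ the term is $y_j\hat x_j$. Since $\mu=H\eta$, we obtain
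\[
\langle z,\hat z\rangle+\eta^TH\hat\eta=y^T\hat x\qquad\text{for all }\hat z.
\]
The left side is the bilinear form of $\min_h\mathcal E$. In this form, $z(x)$ is orthogonal to every $\hat z$ with $\hat x=0$. So $z(x)$ is the minimizer under the constraint $\hat x=x$, and the minimum is $y^Tx=x^TAx$. \qed
\end{pf}

\noindent\textbf{Proof of Theorem \ref{band}.}
Since $\varepsilon$ increases with $\kappa$, we may take $\kappa=\kappa(A)$. For order one, take $N=A^{-1}$. Otherwise write $A=R^TDR$ by (F1). For small $s>0$, put
\begin{equation}\label{perturb}
X(s)=D^{-1}-s\sum_i(e_ie_{i+1}^T+e_{i+1}e_i^T),\qquad A(s)=R^TX(s)^{-1}R.
\end{equation}
Lemmas \ref{dilation} and \ref{cheb} give symmetric $L$-banded matrices $N(s)$ that satisfy \eqref{sandwich} for $A(s)$ and $\kappa(A(s))$. As $s\to0$, we have $A(s)\to A$ and $\kappa(A(s))\to\kappa(A)$. The matrices $N(s)$ stay bounded, because $0\preceq N(s)\preceq2A(s)^{-1}$. Any limit point has the required properties. \qed

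\medskip
The last lemma removes rank deficiency without increasing $\sigma_1/\sigma_r$. Subspaces built from the sign changes of a singular vector are familiar from the theory of $n$-widths \cite{MelkmanMicchelli}.

\begin{lem}\label{group}
Under the assumptions of Theorem \ref{main}, there is an $n\times r$ grouping matrix $K$ such that $K^TB^TBK$ is TP and has its spectrum in $[\sigma_r^2,\sigma_1^2]$.
\end{lem}
\begin{pf}
First let $M$ be a symmetric STP matrix of order $n$, with eigenvalues $\lambda_1>\dots>\lambda_n$, and let $w$ be an eigenvector for $\lambda_r$. By (F3), the indices split into $r$ successive intervals such that $w$ is not identically zero on any of them and is alternately nonnegative and nonpositive on them. Let the columns of $K$ be the normalized restrictions of $|w|$ to these intervals.

The matrix $K$ is TP and has rank $r$, so $K^TMK$ is STP by the Cauchy--Binet formula. Also $w=Kc$, where the entries of $c$ alternate strictly in sign. Since $K^TK=I$, we have $K^TMKc=\lambda_rc$. By (F3), $\lambda_r$ is the smallest eigenvalue of $K^TMK$. The largest is at most $\lambda_1$.

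By (F2), $B$ is a limit of STP matrices $\widetilde B$. Each $M=\widetilde B^T\widetilde B$ is STP, since $m>n$. The grouping matrices form a compact set, so the corresponding matrices $K$ have a limit point. It has the stated properties, because $\lambda_1\to\sigma_1^2$ and $\lambda_r\to\sigma_r^2$. \qed
\end{pf}

\noindent\textbf{Proof of Theorem \ref{main}.}
Take $K$ from Lemma \ref{group}. Apply Theorem \ref{band} to $A=K^TB^TBK$ with $\kappa=\sigma_1^2/\sigma_r^2$, for which \eqref{eps} gives $\theta=\rho^{L+1}$. The resulting $N$ is positive definite, since $\varepsilon<1$.

The matrix $BK$ has rank $r$, so $\ran(BK)=\ran(B)$. On this space the symmetric matrix $Z=BWB^T=(BK)N(BK)^T$ has the same eigenvalues as $A^{1/2}NA^{1/2}$. Hence
\begin{equation}\label{Z}
\text{the spectrum of $Z$ on $\ran(B)$ lies in }[1-\varepsilon,1+\varepsilon].
\end{equation}
Moreover, there is exactly one least square solution $P^\infty$ in $P^0+\ran(K)$, and every $P^k$ lies in this affine space.

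Put $e^k=B(P^k-P^\infty)$. Then $B^T(Q-BP^k)=-B^Te^k$, and \eqref{iter} gives
\[
e^{k+1}=(1+\theta^2)(I-Z)e^k-\theta^2e^{k-1},\qquad k\ge1.
\]
On $\ran(B)$ write $I-Z=\varepsilon Y$, with $Y$ symmetric and $\|Y\|\le1$. The recurrence becomes $e^{k+1}=2\theta Ye^k-\theta^2e^{k-1}$. In terms of the Chebyshev polynomials $U_k$ of the second kind, its solution is
\[
e^k=\theta^{k-1}U_{k-1}(Y)e^1-\theta^kU_{k-2}(Y)e^0,\qquad k\ge2.
\]
Since $\|U_k(Y)\|\le k+1$, we get $\limsup\|e^k\|^{1/k}\le\theta$. The same holds for $P^k-P^\infty$, because $\|e^k\|\ge\sigma_r\|P^k-P^\infty\|$ by Lemma \ref{group}.

If $\Lambda^0=Q-BP^0$, then $e^1=\varepsilon Ye^0$. In this case
\[
e^k=\theta^k\,\frac{2\theta^2T_k(Y)+(1-\theta^2)U_k(Y)}{1+\theta^2}\,e^0,
\]
as both sides satisfy the recurrence and agree for $k=0,1$. This gives \eqref{bound}. \qed

\begin{rmk}
Let $A$ and $\kappa$ be as in Theorem \ref{band}, and put $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $i\ne j$, take $L=|i-j|-1$. Then $N_{ij}=0$, and \eqref{sandwich} gives
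\[
|(A^{-1})_{ij}|\le\frac{2\varrho^{|i-j|}}{1+\varrho^{2|i-j|}}\sqrt{(A^{-1})_{ii}(A^{-1})_{jj}}.
\]
For a general $d$-banded positive definite matrix, the exponent in \cite{DMS} is $|i-j|/d$. For TP matrices the bandwidth drops out.
\end{rmk}

\begin{rmk}
Entrywise nonnegativity cannot replace total positivity in Theorem \ref{band}. Let $A=I+c(e_1e_n^T+e_ne_1^T)$, with $0<c<1$ and $n>L+1$. Its condition number is $\kappa=(1+c)/(1-c)$. The argument of the previous remark, applied to the entry $(1,n)$, shows that \eqref{sandwich} forces $\varepsilon\ge c$. This is the value in \eqref{eps} for $L=0$.
\end{rmk}

\section{The comparison of the MLSPIA and BMLSPIA methods}

If $\sigma_1\ne\sigma_r$ and $L\ge1$, the rate in Theorem \ref{main} is strictly smaller than the MLSPIA rate $\rho$. Asymptotically, one step does the work of $L+1$ MLSPIA steps. We now show that weights of this bandwidth cannot guarantee more.

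Call a sequence $(P^k)$ an \emph{$L$-banded iteration} if each $P^{k+1}$ is a linear combination of $P^0,\dots,P^k$ and of vectors $N_{kj}B^T(Q-BP^j)$ with $j\le k$. The $N_{kj}$ are arbitrary $L$-banded matrices, which may depend on $B$, $Q$ and the iterates.

\begin{thm}\label{lower}
Let $0<\varrho<1$ and $n\ge2$. For the basis of $n$ linear B-splines on uniform knots, there are $2n$ parameters and data $Q\ne0$ with the following properties.
\begin{itemize}
\item[1)] The matrix $B$ has full column rank and $\rho\le\varrho$, and $Q=BP^*$ for some $P^*$.
\item[2)] Every $L$-banded iteration with $P^0=0$ satisfies
\[
\|B(P^k-P^*)\|\ge(1-\varrho)^3\varrho^{(L+1)k}\|B(P^0-P^*)\|\qquad\text{if }(L+1)k<n.
\]
\end{itemize}
\end{thm}
\begin{pf}
We follow the support argument used for lower bounds in convex optimization \cite{Nesterov}. Take the parameters $0$ and $1$, and in each of the $n-1$ knot intervals take the two points at the relative positions $\varrho/(1+\varrho)$ and $1/(1+\varrho)$. Then $\frac12(1+\varrho)^2B^TB$ is tridiagonal, with off-diagonal entries $\varrho$. Its diagonal entries are $1+\varrho^2$, except the first and last, which are $1+\varrho+\varrho^2$. By Gershgorin's theorem its spectrum lies in $[(1-\varrho)^2,(1+\varrho)^2]$. So $B$ has full column rank and $\rho\le\varrho$.

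Put $P_j^*=(-1)^{j-1}(\varrho^{j-1}-\varrho^{2n-j})$ and $Q=BP^*$. This formula satisfies
\[
\varrho P_{j-1}^*+(1+\varrho^2)P_j^*+\varrho P_{j+1}^*=0,\qquad P_{n+1}^*=P_n^*.
\]
Hence only the first entry of $B^TQ$ is nonzero. By induction, $P^k$ vanishes beyond its first $j=(L+1)k$ entries. For $j<n$ it follows that
\[
\|P^k-P^*\|\ge|P^*_{j+1}|\ge(1-\varrho)\varrho^j,
\]
while $\|P^*\|\le(1-\varrho^2)^{-1/2}$. Since $\sigma_n/\sigma_1\ge(1-\varrho)/(1+\varrho)$, we obtain
\[
\frac{\|B(P^k-P^*)\|}{\|BP^*\|}\ge\frac{(1-\varrho)^2\sqrt{1-\varrho^2}}{1+\varrho}\,\varrho^j\ge(1-\varrho)^3\varrho^j.
\]
This proves 2). \qed
\end{pf}

Thus, on the problems with $\rho\le\varrho$, no $L$-banded iteration has a relative error bound $C\vartheta^k$ with $\vartheta<\varrho^{L+1}$ and $C$ independent of $n$. The case $L=0$ contains LSPIA, MLSPIA with $\Lambda^0$ a multiple of $Q-BP^0$, conjugate gradients, and the Chebyshev, momentum and diagonally weighted variants mentioned in Section 2. For $L\ge1$, none of them has a guarantee as strong as \eqref{bound}. This is a comparison of worst cases. On a particular problem such a method may do better than its guarantee.

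\section{The BMLSPIA method for surfaces}

Let $\{\phi_i\}_{i=1}^{n_1}$ and $\{\psi_j\}_{j=1}^{n_2}$ be NTP bases, and let the data be given on an $m_1\times m_2$ parameter grid with $m_l>n_l$. Denote the two univariate collocation matrices by $B^{(1)}$ and $B^{(2)}$. The surfaces
\[
C^k(t,s)=\sum_{i=1}^{n_1}\sum_{j=1}^{n_2}\phi_i(t)\psi_j(s)P_{ij}^k
\]
have the collocation matrix $B=B^{(1)}\otimes B^{(2)}$. We update their control points by \eqref{iter}.

\begin{thm}\label{surf}
Let $B^{(1)}$ and $B^{(2)}$ have any ranks. For $l=1,2$, let $\rho_l$, $W_l$ and $\theta_l=\rho_l^{L+1}$ be the quantities constructed for $B^{(l)}$ in Theorem \ref{main}. Put
\[
\theta=\frac{\theta_1+\theta_2}{1+\theta_1\theta_2},\qquad
W=\frac{(1+\theta_1^2)(1+\theta_2^2)}{(1+\theta^2)(1+\theta_1\theta_2)^2}\,W_1\otimes W_2.
\]
For all $Q$, $P^0$ and $\Lambda^0$, the surfaces converge to a least square fitting surface at a rate of at most $\theta$. If $\Lambda^0=Q-BP^0$, then \eqref{bound} holds with $\theta$ in place of $\rho^{L+1}$.
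\end{thm}
\begin{pf}
By \eqref{Z}, the eigenvalues of $B^{(l)}W_lB^{(l)T}$ on $\ran(B^{(l)})$ lie between the two numbers $(1\mp\theta_l)^2/(1+\theta_l^2)$. Eigenvalues multiply under Kronecker products, and
\[
1\pm\theta=\frac{(1\pm\theta_1)(1\pm\theta_2)}{1+\theta_1\theta_2}.
\]
So \eqref{Z} holds for $Z=BWB^T$ with $\varepsilon=2\theta/(1+\theta^2)$. The rest of the proof of Theorem \ref{main} applies, with $K$ the Kronecker product of the two grouping matrices. \qed
\end{pf}

For $L=0$, this is the rate $(\rho_1+\rho_2)/(1+\rho_1\rho_2)$ of \cite[Theorem 7]{HuangWang}. For $L\ge1$ it is strictly smaller, unless $\rho_1=\rho_2=0$. As $\rho_1,\rho_2\to1$ with $L$ fixed, the gap $1-\theta$ is asymptotically $(L+1)^2$ times its value for $L=0$.

\section{Implementation and examples}

\subsection{Weights}

Let $A=K^TB^TBK$, so that $A=B^TB$ for full column rank. The conditions \eqref{sandwich} are linear matrix inequalities in the entries of $N$. Weights for any $L$ can therefore be found by semidefinite programming, and Theorem \ref{band} guarantees feasibility. One may also use $\kappa(A)$ in place of $\sigma_1^2/\sigma_r^2$ in \eqref{eps}. The proof of Theorem \ref{main} then gives the rate $\theta$ of \eqref{eps}, which is at most $\rho^{L+1}$. For $L=1$, a single Perron vector determines the weights.

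\begin{prop}\label{explicit}
Let $A$ be symmetric, positive definite, TP and irreducible, of order at least two. Let $\kappa=\kappa(A)$, let $u>0$ satisfy $SA^{-1}SAu=\kappa u$, and put
\[
p=Au,\qquad s_0=0,\qquad s_i=u_ip_i-s_{i-1},\qquad c=\frac{4\kappa}{\kappa^2+6\kappa+1}.
\]
Then \eqref{sandwich} holds with $L=1$ for the symmetric tridiagonal matrix with entries
\[
N_{ii}=c\,(\kappa+1)\frac{u_i}{p_i},\qquad N_{i,i+1}=-c\,(\kappa-1)\frac{s_i}{p_ip_{i+1}}.
\]
\end{prop}
\begin{pf}
The matrix $SA^{-1}SA$ is nonnegative and irreducible. Its Perron root is simple, so the root and the normalized vector vary continuously under \eqref{perturb}. We may therefore assume that $A$ is as in Lemma \ref{dilation}, and use the frame \eqref{perron}. For this frame $f_i=(1-1/\kappa)s_i$.

Let $D=\diag(q_i/u_i)$. Let $O$ be symmetric and tridiagonal, with zero diagonal and $O_{i,i+1}=f_i/(2u_iu_{i+1})$. Put
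\[
J_+=\tfrac{\kappa+1}2D+O,\qquad J_-=\kappa^{-1}D^{-1}\bigl(\tfrac{\kappa+1}2D-O\bigr)D^{-1}.
\]
Setting $\hat\eta=0$ and $h=0$ in \eqref{E} gives
\[
x^TAx\le\sum_i\frac{f_i}{2(\kappa-1)}\Bigl[\kappa\Bigl(\frac{x_i}{u_i}+\frac{x_{i+1}}{u_{i+1}}\Bigr)^2+\Bigl(\frac{x_i}{u_i}-\frac{x_{i+1}}{u_{i+1}}\Bigr)^2\Bigr]=x^TJ_+x.
\]
Also $y^TA^{-1}y=\max(2y^T\hat x-\mathcal E)$, the maximum being over all variables of $\mathcal E$. Dropping $F\ge0$ and maximizing over each $\hat z_i$ separately gives
\[
y^TA^{-1}y\le\sum_i\frac{f_i}{2(\kappa-1)}\Bigl[\frac1\kappa\Bigl(\frac{y_i}{q_i}+\frac{y_{i+1}}{q_{i+1}}\Bigr)^2+\Bigl(\frac{y_i}{q_i}-\frac{y_{i+1}}{q_{i+1}}\Bigr)^2\Bigr]=y^TJ_-y.
\]
The matrix $V=D^{-1/2}J_+D^{-1/2}$ is positive definite, and
\[
\kappa D^{1/2}J_-D^{1/2}=(\kappa+1)I-V\preceq\tfrac14(\kappa+1)^2V^{-1}.
\]
With $b=(\kappa+1)^2/(4\kappa)$, we obtain $A^{-1}\preceq J_-\preceq bJ_+^{-1}\preceq bA^{-1}$. Finally, $N=2J_-/(1+b)$, and $(b-1)/(b+1)$ is the number $\varepsilon$ of \eqref{eps} for $L=1$. \qed
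\end{pf}

\subsection{Examples}

Huang and Wang report the weight $\omega^*=1-\rho^2$ for four cubic B-spline curve fittings \cite[Table 2 of the arXiv version]{HuangWang}. Table \ref{rates} lists the rates that Theorem \ref{main} guarantees for them. The entries are calculated from the published weights and are not new experiments. For cubic B-splines $B^TB$ is $3$-banded, so with $L=3$ the weight matrix is no wider than $B^TB$.

\begin{table}[h]
\centering\small
\caption{Guaranteed rates for the curve examples of \cite{HuangWang}}\label{rates}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Example & $(m,n)$ & $\omega^*$ & MLSPIA & $L=1$ & $L=3$\\ \hline
1 & $(205,20)$ & 0.5640 & 0.660 & 0.436 & 0.190\\
2 & $(305,30)$ & 0.5405 & 0.678 & 0.460 & 0.211\\
3 & $(501,50)$ & 0.5899 & 0.640 & 0.410 & 0.168\\
4 & $(269,35)$ & 0.5244 & 0.690 & 0.476 & 0.226\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

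For every NTP basis, weights with $2L+1$ diagonals raise the MLSPIA rate for curves to the power $L+1$. For deficient rank they act on groups of consecutive control points. The exponent is optimal in the worst case, which occurs already for linear B-splines. The results concern the rate and the cost of a step. We have not analyzed the cost of computing the weights, and we make no claim of an advantage over direct solvers.

\end{document}
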